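# NOWHERE DENSE SINGULAR SETS IN OPTIMIZATION OF SYSTEMS OF POLYNOMIAL SECOND ORDER DIFFERENTIAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the regularity of optimal arcs in the Bolza problem with second order differential inequalities. We construct one problem with a convex quadratic terminal cost and two polynomial inequalities, which are convex in the acceleration but are not required to be convex in the state. Let $K\subset[0,1]$ be any closed nowhere dense set containing $0$ and $1$, and let $\varphi$ be any function in $W^{2,1}[0,1]$. For suitable Cauchy data the optimal arc is unique, it is analytic exactly outside $K$, and one of its coordinates equals $\varphi$ on $K$. Consequently, piecewise polynomial approximations of the optimal acceleration can converge arbitrarily slowly. The same sets $K$ are the singular sets of unique time-optimal controls of one polynomial system $X'=F_0(X)+uF_1(X)$, $|u|\le1$, and these controls are discontinuous at all accumulation points of $K$. Thus the open dense set in Sussmann's regularity theorem need not have countable complement, or even full measure. The systems have large dimension, and the controls are not bang-bang.

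**Key words:** Differential inequality, Regularity, Time-optimal control, Chattering, Approximation.

## 1. Introduction and Needed Facts

In this paper, we ask how irregular an optimal arc can be when its constraints are polynomial second order differential inequalities. Mahmudov and Demir Saglam [12] study Bolza problems with second order inequalities. They pass from discrete approximations to sufficient conditions of optimality, and they solve an example by finding the active inequality and integrating it as an equation. In practice both procedures depend on regularity. Integration of the active constraints describes the arc piece by piece, and a discrete approximation is accurate only if the optimal acceleration can be represented well on a grid. One therefore wants to know whether analytic data force an optimal arc to consist of analytic pieces, at least up to a negligible set of times.

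In the paper [15], Sussmann considers systems $X'=F_0(X)+uF_1(X)$, $|u|\le1$. He shows that $C^\infty$ data imply no regularity of optimal controls, whereas for real analytic data one can always use a control that is analytic on an open dense set. He leaves open how much more is true. In particular, it is asked in Agrachev's list of open problems [2] whether countably many switching points always suffice for analytic systems.

Several results point toward small exceptional sets. In the work [14], finitely many pieces are shown to suffice for a class of continuous linear programs under a Slater type condition. In Fuller's example [7] the switchings accumulate at one point; see [10,11,17] for the theory of this phenomenon. In the paper [4], it is proved that time-optimal controls of generic smooth systems with scalar input are smooth outside a countable set. The paper [6] gives a polynomial sub-Riemannian structure with a minimizer that loses smoothness at an endpoint, and regularity of sub-Finsler minimizers for some nilpotent structures is studied in [3]. We know of no earlier analytic system with scalar input in which an uncountable singular set is unavoidable.

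The results of the present paper form three parts. In each of them, $K$ denotes a closed nowhere dense subset of $[0,1]$ containing $0$ and $1$. Its measure may be arbitrarily close to one.

In the first part, one polynomial Bolza problem in $\mathbb R^{94}$ is constructed. By a choice of Cauchy data alone, its unique optimal arc is given any singular set $K$, and one coordinate of the arc is made to agree on $K$ with any function of class $W^{2,1}$ (Theorem 5.1).

In the second part, it is deduced that for this problem no rate of $L^1$ approximation of the optimal acceleration by piecewise polynomials holds for all Cauchy data, even on adaptive grids (Corollary 5.1).

In the third part, every $K$ is realized by a unique time-optimal control of one polynomial system in $\mathbb R^{153}$ with scalar input (Theorem 5.2). This answers the question in [2] negatively. Together with [15], it characterizes the interior singular sets of unique time-optimal controls of analytic systems of this form.

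Three ideas in the proof have predecessors. Patching flat bumps by means of an algebraic differential equation is due to Rubel [13]. Storing an infinite amount of information in the real parameters of a polynomial equation is used by Bournez and Pouly [5]. Recovering a state from one generic observation by a dimension count goes back to Takens [16] and Aeyels [1]. Rubel's bumps can be placed anywhere, while ours must exist on prescribed intervals and on no others. To achieve this we prove that the state can be recovered by a *polynomial*, after a perturbation of the observation whose degree is bounded in advance.

In Section 2, the problems are formulated. In Section 3, a polynomial system is reduced to one scalar equation without extraneous nonvanishing solutions. In Section 4, an equation with bumps on prescribed intervals is constructed. In Section 5, the main theorems are proved.

Below, "analytic" means real analytic, $|A|$ is the Lebesgue measure of a set $A$, and $K'$ is the set of accumulation points of $K$.

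**Definition 1.1** By $\mathcal K$ we denote the family of closed nowhere dense sets $K\subset[0,1]$ containing $0$ and $1$. The components $I$ of $[0,1]\setminus K$ are called the gaps of $K$.

**Definition 1.2** The singular set $\Sigma(u)$ of a measurable function $u$ on $[0,1]$ consists of the points $t_0\in[0,1]$ for which there is no open interval $U\ni t_0$ such that $u$ agrees a.e. on $U\cap[0,1]$ with a function analytic in $U$. We call $u$ essentially discontinuous at $t_0$ if no function equal to $u$ a.e. is continuous at $t_0$.

**Definition 1.3** Let $\varphi\in W^{2,1}[0,1]$ and $K\in\mathcal K$. The function $\varphi_K$ equals $\varphi$ on $K$. On each gap it is the polynomial of degree at most three having the same values and first derivatives as $\varphi$ at both ends.

We use two known results. The first is needed only for the necessity part of Corollary 5.2.

**Theorem 1.1** [15] Let $F_0,F_1$ be analytic vector fields. If a measurable control steers $X_0$ to $X_1$ in the system $X'=F_0(X)+uF_1(X)$, $|u|\le1$, then so does a control that is analytic on an open dense subset of its interval of definition.

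**Theorem 1.2** [8,9] Suppose that a polynomial map between complex affine spaces is injective, has injective differential everywhere, and is proper, that is, preimages of bounded sets are bounded. Then it has a polynomial left inverse.

Indeed, such a map is a proper morphism [8, Exp. XII, Proposition 3.2] of affine varieties and hence is finite. A finite injective map with injective differential is an isomorphism onto its closed image [9, Theorem 14.9].

## 2. Problem Statement

The first problem is the continuous problem of [12], labelled (PC):

$$\text{minimize } J[x(\cdot)]=\int_0^1f(x(t),t)\,dt+q(x(1)),\tag{1}$$

$$W_k(x(t),x'(t),x''(t))\le0\quad\text{a.e. } t\in[0,1],\quad k=1,\dots,m,\tag{2}$$

$$x(0)=\upsilon_0,\qquad x'(0)=\upsilon_1.\tag{3}$$

Feasible arcs belong to $W^{2,1}([0,1];\mathbb R^n)$. Our examples satisfy the following condition, so that they have no pure state constraints and the usual qualifications for the inequalities (2) hold.

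**Condition $H$**

(1) The functions $W_k$ are polynomials with integer coefficients and are convex in $x''$.

(2) At every point, the gradients with respect to $x''$ of those $W_k$ that vanish there are linearly independent.

(3) Some feasible arc satisfies $W_k\le-1$ a.e. for all $k$.

The second problem, labelled (PT), is the time-optimal problem with a measurable scalar control:

$$\text{minimize } T,\qquad X'=F_0(X)+uF_1(X),\quad |u|\le1,\qquad X(0)=X_0,\quad X(T)=X_1.\tag{4}$$

Controls that agree a.e. are identified. In both problems the system and the cost will be fixed once and for all. Only $\upsilon_0,\upsilon_1$ and $X_0,X_1$ will vary.

## 3. Equivalence of a Polynomial System and a Scalar Equation

Let $V$ be a polynomial vector field on $\mathbb R^\nu$ with rational coefficients and of degree at most $d_0$, where $d_0\ge1$. Put

$$D=\frac{\partial}{\partial t}+\sum_{l=1}^\nu V_l(\xi)\frac{\partial}{\partial\xi_l},\qquad \mu=2\nu+1,\qquad d=\mu d_0.$$

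Thus $D$ is differentiation along solutions of $\xi'=V(\xi)$. In the next theorem it is essential that $d$ does not depend on $\Psi_0$.

**Theorem 3.1** For every $\Psi_0\in\mathbb Q[t,\xi]$ there exist $\lambda\in\mathbb Q[t,\xi]$, of degree at most $d$ in $\xi$, and a polynomial map $\Pi$ with rational coefficients such that $\Psi=\Psi_0+\lambda$ satisfies the identity

$$\xi=\Pi(t,\Psi,D\Psi,\dots,D^\mu\Psi).\tag{5}$$

*Proof.* We work over $\mathbb C$. Let $\mathcal R=\mathbb C[\delta]/(\delta^{\mu+1})$. An element of $\mathcal R$ is invertible exactly when its constant term is nonzero. For a polynomial $g$ put

$$\mathcal Tg(t,\xi)=\sum_{j=0}^\mu D^jg(t,\xi)\frac{\delta^j}{j!}\in\mathcal R.$$

By the Leibniz rule, $g\mapsto\mathcal Tg(t,\xi)$ is a ring homomorphism. For a polynomial $p$ in $t$ alone we have $\mathcal Tp=p(t+\delta)$. For fixed $t$, this takes every value in $\mathcal R$ exactly once as $p$ runs over the polynomials of degree at most $\mu$. We seek $\lambda$ in the finite-dimensional space

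$$L=\Big\{\sum_{l=1}^\nu\big(p_l(t)\xi_l+r_l(t)\xi_l^d\big):\ \deg p_l\le\mu,\ \deg r_l\le\mu\Big\}.$$

We use the following dimension count. Let $Y$ be a Zariski open subset of an affine space of dimension at most $\mu$. Let $\Lambda_\eta:L\to\mathcal R$ be surjective affine maps depending polynomially on $\eta\in Y$. Then the set $\{(\eta,\lambda):\Lambda_\eta(\lambda)=0\}$ has dimension at most $\mu+\dim L-(\mu+1)$. Hence its projection to $L$ lies in an algebraic subset different from $L$.

We apply this to three families, always with $\Psi=\Psi_0+\lambda$:

(a) $\lambda\mapsto\mathcal T\Psi(t,\xi)-\mathcal T\Psi(t,\bar\xi)$, where $\xi\ne\bar\xi$;

(b) $\lambda\mapsto\partial_h\mathcal T\Psi(t,\xi)$, where $\partial_h$ is the derivative in $\xi$ along a vector $h\ne0$;

(c) $\lambda\mapsto\mathcal T\Psi(t,\xi)$, where $\xi\ne0$.

The parameter spaces have dimensions $2\nu+1$, $2\nu+1$ and $\nu+1$. The term $p_l(t)\xi_l$ contributes $p_l(t+\delta)$ multiplied by an element of $\mathcal R$ whose constant term is $\xi_l-\bar\xi_l$, $h_l$ or $\xi_l$, respectively. For some $l$ this element is invertible, so all the maps are surjective. We obtain three exceptional algebraic sets $Z_a,Z_b,Z_c\ne L$. Choose $\lambda$ with rational coefficients outside their union.

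By (a) and (b), the map $\Gamma(t,\xi)=(t,\mathcal T\Psi(t,\xi))$ is injective and has injective differential.

Suppose that $\Gamma$ is not proper. Then there are points $(t_k,\xi^k)$ with $|\xi^k|\to\infty$ at which $t_k$ and $\mathcal T\Psi$ are bounded. Passing to a subsequence, we may assume that one coordinate $\xi_l^k$ always has the largest modulus, denoted by $M_k$. The polynomial $D^j\xi_l$ depends on $\xi$ only and has degree at most $1+j(d_0-1)$. Therefore, at these points,

$$\mathcal T\xi_l=\xi_l^k\Big(1+\sum_{j=1}^\mu O\big(M_k^{j(d_0-1)}\big)\delta^j\Big).$$

It follows that all coefficients of $(\mathcal T\xi_l)^{-d}$ are $O(M_k^{\mu(d_0-1)-d})=O(M_k^{-\mu})$. Define polynomials $r^k$ of degree at most $\mu$ by

$$r^k(t_k+\delta)=-\mathcal T\Psi(t_k,\xi^k)\,\big(\mathcal T\xi_l(t_k,\xi^k)\big)^{-d}.$$

Then $r^k\to0$ and $\mathcal T(\Psi+r^k\xi_l^d)(t_k,\xi^k)=0$. Hence $\lambda+r^k\xi_l^d\in Z_c$. Since $Z_c$ is closed, $\lambda\in Z_c$, which is a contradiction.

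Thus $\Gamma$ is proper, and Theorem 1.2 gives (5) with complex coefficients. For a fixed degree of $\Pi$, the identity (5) is a rational linear system for the coefficients of $\Pi$. Being solvable, it has a rational solution. □

For a scalar function $y$ we write $\mathbf y=(y,y',\dots,y^{(\mu+2)})$. The same symbol denotes the corresponding vector of variables $(y_0,\dots,y_{\mu+2})$.

**Proposition 3.1** Let $\Psi$ satisfy (5). Let $E(\theta,t,\xi)$ be a polynomial map and $S(t,\xi,v)$ a polynomial, both with rational coefficients. Then there exist nonnegative polynomials $P(\theta,t,\mathbf y)$ and $R(t,\mathbf y,v)$ with integer coefficients, vanishing for $y_0=0$, with the following properties.

(1) A nowhere vanishing function $y\in C^{\mu+2}$ on an open interval satisfies $P(\theta,t,\mathbf y(t))\equiv0$ if and only if there is a function $\xi(t)$ on this interval such that

$$\xi'=V(\xi),\qquad E(\theta,t,\xi)=0,\qquad y'=\Psi(t,\xi)\,y.\tag{6}$$

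(2) In that case, $R(t,\mathbf y(t),v)=0$ if and only if $S(t,\xi(t),v)=0$.

*Proof.* Put $\psi=y'/y$ and $\xi^\circ=\Pi(t,\psi,\dots,\psi^{(\mu)})$. Each $\psi^{(j)}$ is a polynomial in $y,\dots,y^{(j+1)}$ and $1/y$. Hence the expressions

$$|(\xi^\circ)'-V(\xi^\circ)|^2+|E(\theta,t,\xi^\circ)|^2+(\psi-\Psi(t,\xi^\circ))^2,\qquad S(t,\xi^\circ,v)^2$$

are polynomials in $\theta,t,\mathbf y,v$ and $1/y$. Multiplying them by a sufficiently high even power of $y$ and by a suitable positive integer, we obtain $P$ and $R$.

If $P\equiv0$ along $y$, then $\xi^\circ$ satisfies (6). Conversely, (6) implies $\psi^{(j)}(t)=D^j\Psi(t,\xi(t))$. Then $\xi^\circ=\xi$ by (5), which gives both $P\equiv0$ and assertion (2). □

## 4. A Differential Equation with Bumps on Prescribed Intervals

First we encode an arbitrary closed set by finitely many frequencies. For $\chi\in\mathbb R^6$ let $\hat\chi=(1,\chi,|\chi|^2)\in\mathbb R^8$.

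**Lemma 4.1** For every nonempty closed set $C\subset\mathbb R^6$ there exist real numbers $\omega_1,\dots,\omega_9$ such that the function

$$g(\tau,\chi)=\sum_{j=1}^8\hat\chi_j\cos\omega_j\tau-2|\hat\chi|^2(1+\cos\omega_9\tau)$$

has the following properties:

(1) if $\chi\in C$, then $g(4^k,\chi)\le0$ for all sufficiently large integers $k$;

(2) if $\chi\notin C$, then $\limsup_{k\to\infty}g(4^k,\chi)>0$.

*Proof.* Let $Q$ be the set of $h\in[-\frac12,\frac12]^8$ such that $\langle h,\hat\chi\rangle\le0$ for all $\chi\in C$. If $\chi^0\notin C$, a small positive multiple of the function $\chi\mapsto\operatorname{dist}(\chi^0,C)^2-|\chi-\chi^0|^2$ yields $h\in Q$ with $\langle h,\hat\chi^0\rangle>0$. Choose $h^1,h^2,\ldots\in Q$ so that every point of $Q$ is the limit of a subsequence. Define $\vartheta_{jl}\in[0,\pi]$ by

$$\cos\vartheta_{1l}=h_1^l-\frac1{2l},\qquad\cos\vartheta_{jl}=h_j^l,\quad j=2,\dots,8.$$

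For $j\le8$ we prescribe the expansion of $\omega_j/2\pi\in[0,1]$ in base four. Its first digit is zero. For $l\ge1$, its digits in positions $l^2+1,\dots,(l+1)^2$ are the first $2l+1$ digits of $\vartheta_{jl}/2\pi$. Then $4^{l^2}\omega_j=\vartheta_{jl}+O(16^{-l})$ modulo $2\pi$.

Put $\omega_9=\pi\sum_{l\ge1}4^{-l^2}$, so that $4^{l^2}\omega_9=\pi+O(16^{-l})$ modulo $2\pi$. For each fixed $\chi$ we obtain

$$g(4^{l^2},\chi)=\langle h^l,\hat\chi\rangle-\frac1{2l}+O(16^{-l}).$$

This proves (2), and it proves (1) for squares $k$. If $k$ is not a square, then $4^k\omega_9\in[0,\pi/3]$ modulo $2\pi$. Since $|\hat\chi|\ge1$, we then have $g(4^k,\chi)\le\sqrt8\,|\hat\chi|-3|\hat\chi|^2<0$. □

Now we specify the data of Section 3. The vector $\xi$ consists of

$$\chi=(a,b,\gamma_0,\dots,\gamma_3)\in\mathbb R^6,\qquad\alpha,\beta\in\mathbb R,\qquad\omega\in\mathbb R^{10},\qquad z,\zeta\in\mathbb C^{10}.$$

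The components of $\omega,z,\zeta$ are numbered from $0$ to $9$, and each complex variable is regarded as two real ones. Thus $\nu=58$, $\mu=117$ and $\mathbf y=(y,\dots,y^{(119)})$. With the abbreviation $\tau=(b-a)\beta$, the system $\xi'=V(\xi)$ is

$$\begin{gathered}\chi'=0,\quad\omega'=0,\quad\zeta'=0,\quad\alpha'=-\alpha^2,\quad\beta'=\beta^2,\\ z_0'=\mathrm i\,\omega_0\beta z_0,\qquad z_j'=\mathrm i\,\omega_j\tau\beta z_j,\quad j=1,\dots,9.\end{gathered}\tag{7}$$

The equations $E=0$, with parameter $\theta\in\mathbb R^{30}$, are

$$(t-a)\alpha=1,\qquad(b-t)\beta=1,\qquad(\omega,\zeta)=\theta.\tag{8}$$

We take $S=v-\sum_{j=0}^3\gamma_jt^j$. The system (7) determines the number $d$ of Theorem 3.1. Fix an even integer $\kappa>d$ and put

$$G=\sum_{j=1}^8\hat\chi_j\operatorname{Re}z_j-2|\hat\chi|^2(1+\operatorname{Re}z_9)-\tau^6|z_0-1|^2,$$

$$\Phi=-\alpha^\kappa+\alpha^{2\kappa}|z-\zeta|^{2\kappa}-\tau^\kappa+\tau^{\kappa+1}G.$$

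Theorem 3.1 with $\Psi_0=D\Phi$ gives $\Psi=D\Phi+\lambda$, and Proposition 3.1 gives $P$ and $R$. These polynomials remain fixed for the rest of the paper.

To a nonempty closed set $C\subset\mathbb R^6$ we assign the parameter $\theta_C=(\omega,\zeta)$, where $\omega_1,\dots,\omega_9$ come from Lemma 4.1 and

$$\omega_0=\frac{2\pi}{\ln4},\qquad\zeta_0=1,\qquad\zeta_j=e^{\mathrm i\omega_j},\quad j=1,\dots,9.$$

As the next proof shows, the first two terms of $\Phi$ fix the initial phases at $t=a$. The last two test whether $\chi\in C$ as $t\to b$.

**Proposition 4.1** Let $\theta=\theta_C$, let $\chi\in\mathbb R^6$ have $a\ne b$, and let $I$ be the open interval with ends $a$ and $b$, in either order. The system (6) has a solution on $I$ with this value of $\chi$, with $y\ne0$, and with $y\to0$ at both ends if and only if $\chi\in C$. In that case $y$ is unique up to a constant factor, it is analytic in $I$, and all its derivatives tend to zero at both ends.

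*Proof.* By (8), $\tau=(b-a)/(b-t)$. It runs from $1$ to $+\infty$ as $t$ runs from $a$ to $b$, and $\tau'=\tau\beta$. The solutions of (7), (8) are therefore given by

$$z_0=\eta_0e^{\mathrm i\omega_0\ln\tau},\qquad z_j=\eta_je^{\mathrm i\omega_j(\tau-1)},\quad j=1,\dots,9,$$

where $\eta\in\mathbb C^{10}$ is arbitrary. In particular, $z$ is bounded and extends analytically across $t=a$, with $z(a)=\eta$. The last equation of (6) gives

$$\ln|y|=\Phi+\int\lambda\,dt+\text{const}.$$

We have $|\xi|=O(|\alpha|)$ near $a$ and $|\xi|=O(\tau)$ near $b$. Here and below the constants may depend on the solution. Since $\lambda$ has degree at most $d$ in $\xi$, it follows that

$$\ln|y|=-\alpha^\kappa+\alpha^{2\kappa}|z-\zeta|^{2\kappa}+O(|\alpha|^d),\qquad t\to a,\tag{9}$$

$$\ln|y|=-\tau^\kappa+\tau^{\kappa+1}G+O(\tau^d),\qquad t\to b.\tag{10}$$

If $\eta\ne\zeta$, then $|y|\to\infty$ as $t\to a$ by (9). Hence $\eta=\zeta$ is necessary, and this determines $y$ up to a factor. For $\eta=\zeta$ the product $|\alpha|\,|z-\zeta|$ is bounded near $a$, so that $\ln|y|\le-\alpha^\kappa/2$ there. Moreover,

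$$G=g(\tau,\chi)-4\tau^6\sin^2(\pi\log_4\tau).$$

Suppose that $\chi\notin C$. By Lemma 4.1, $G$ exceeds a positive constant along a subsequence of the values $\tau=4^k$. Then $y$ is unbounded near $b$ by (10).

Suppose that $\chi\in C$, and consider a large $\tau$ at which $G>0$. Since $g(\cdot,\chi)$ is bounded, $|\log_4\tau-k|=O(\tau^{-3})$ for the nearest integer $k$. Hence $|\tau-4^k|=O(\tau^{-2})$. As $g(\cdot,\chi)$ is Lipschitz, Lemma 4.1 gives

$$G\le g(4^k,\chi)+O(\tau^{-2})\le O(\tau^{-2}).$$

This upper bound is trivially true where $G\le0$. By (10), $\ln|y|\le-\tau^\kappa/2$ near $b$.

Finally, $y$ is analytic in $I$ because $\xi$ is. By (6), every derivative of $y$ is the product of $y$ and a polynomial in $(t,\xi)$. The two exponential bounds show that all these products tend to zero at $a$ and $b$. □

**Theorem 4.1** Let $K\in\mathcal K$, and let a polynomial $\pi_I$ of degree at most three be given for each gap $I$. Then there exist $\theta\in\mathbb R^{30}$ and functions $y_I\in C^\infty(\mathbb R)$, positive and analytic in $I$ and zero outside $I$, with

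$$u_I:=y_I^{(120)},\qquad\max|u_I|=1,$$

such that the following holds. Let $u\in L^1[0,1]$, and let $y$ solve $y^{(120)}=u$, $\mathbf y(0)=0$.

(1) The conditions

$$y(1)=0,\qquad P(\theta,t,\mathbf y(t))=0\quad\text{for all }t\in[0,1]\tag{11}$$

hold if and only if $u=\sum_Ic_Iu_I$ a.e. for some real numbers $c_I$. In that case $y=\sum_Ic_Iy_I$, and $\mathbf y=0$ on $K$.

(2) If (11) holds, $c_I\ne0$ and $t\in I$, then $R(t,\mathbf y(t),v)=0$ if and only if $v=\pi_I(t)$.

*Proof.* To a gap $I=(a,b)$ assign the point $\chi_I=(a,b,\gamma_0,\dots,\gamma_3)$, where $\pi_I(t)=\sum_j\gamma_jt^j$. Let $C$ be the closure of the set of these points. Only finitely many gaps are longer than a given positive number. Therefore every point of $C$ with $a\ne b$ is one of the $\chi_I$. Take $\theta=\theta_C$, and let $y_I$ be the positive solution given by Proposition 4.1, extended by zero. It is smooth, nonzero and compactly supported. Hence $u_I\not\equiv0$, and the normalization is possible.

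Suppose that (11) holds, and let $(t_1,t_2)$ be a component of $\{y\ne0\}$. Since $y(0)=y(1)=0$, we have $y(t_1)=y(t_2)=0$. Proposition 3.1 provides a solution $\xi$ of (6) on $(t_1,t_2)$. By (7) the moduli $|z_j|$ are constant, so by (8) the function $\xi$ is bounded near any end other than $a$ and $b$. Near such an end $y'/y$ would be bounded, and $y$ could not tend to zero. Consequently $\{t_1,t_2\}=\{a,b\}$.

Proposition 4.1 now shows that $\chi\in C$. Thus $(t_1,t_2)$ is a gap $I$, $\chi=\chi_I$, and $y$ is a multiple of $y_I$ there. It follows that $y=c_Iy_I$ on every gap and $y=0$ on $K$. The derivative of an absolutely continuous function vanishes a.e. on its zero set. Applying this fact 120 times, we get $u=0$ a.e. on $K$. Hence $u=\sum_Ic_Iu_I$ a.e.

Conversely, let $u=\sum_Ic_Iu_I\in L^1$. The gaps are disjoint, so the series converges in $L^1$. After integration, $y=\sum_Ic_Iy_I$ with convergence in $C^{119}$, and hence $\mathbf y=0$ on $K$. The polynomial $P$ vanishes wherever $y=0$. It vanishes on the gaps with $c_I\ne0$ by Proposition 3.1. This proves (1).

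Assertion (2) follows from Proposition 3.1(2), since $\chi=\chi_I$ on $I$. □

## 5. Singular Sets of Optimal Arcs and Optimal Controls

We keep the notation of Theorem 4.1 and put

$$m_I=\int_0^1(1-t)y_I(t)\,dt,\qquad\bar m=\sum_Im_I,\qquad\tilde u=\sum_Iu_I.$$

From $|u_I|\le1$ we get $y_I\le1$. Thus $0<m_I\le|I|$, and $\bar m$ is finite.

**Lemma 5.1** If all $c_I$ are nonzero, then $\Sigma(\sum_Ic_Iu_I)=K$. The function $\tilde u$ is essentially discontinuous at every point of $K'$ and is $C^\infty$ on $[0,1]\setminus K'$.

*Proof.* The sum is analytic in the gaps. Let $U$ be an open interval containing a point of $K$. Since $K$ is nowhere dense, $U$ meets a gap $I$, and therefore it contains an end of $I$. An analytic representative on $U$ would equal $c_Iu_I$ on $U\cap I$. All its derivatives would vanish at that end, so it would vanish identically. This is impossible, because $u_I$ is analytic and not identically zero in $I$.

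Every neighbourhood of a point of $K'$ contains a whole gap. On this gap $|\tilde u|$ is continuous, attains the value $1$, and tends to $0$ at the ends. So on every such neighbourhood $|\tilde u|$ has essential supremum $1$ and essential infimum $0$. Near a point outside $K'$, the function $\tilde u$ is a sum of at most two smooth functions $u_I$. □

**Lemma 5.2** Let $\varphi\in W^{2,1}[0,1]$ and $K\in\mathcal K$. Then $\varphi_K\in W^{2,1}$, $\varphi_K'=\varphi'$ on $K$, and $\varphi_K''=\varphi''$ a.e. on $K$. If $\varphi''$ is bounded, so is $\varphi_K''$.

*Proof.* The restriction of $\varphi_K-\varphi$ to a gap $I$ vanishes at both ends together with its derivative. Hence its second derivative is orthogonal to the affine functions on $I$. Let $\ell$ be an affine map of $I$ onto $(-1,1)$. Since $\varphi_K''$ is affine on $I$,

$$\varphi_K''(t)=\frac1{|I|}\int_I\big(1+3\ell(t)\ell(r)\big)\varphi''(r)\,dr,\qquad|\varphi_K''(t)|\le\frac4{|I|}\int_I|\varphi''|,\qquad t\in I.$$

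Therefore the series $\sum_I(\varphi_K-\varphi)\mathbf 1_I$ converges absolutely in $W^{2,1}$, and all assertions follow. □

We now define the problem (PC). Let $n=94$ and

$$x=(\sigma,\theta,x_1,\dots,x_{60},v,w,s),\qquad\theta\in\mathbb R^{30},$$

where the other coordinates are scalar. Writing $\mathbf y=(x_1,x_1',\dots,x_{60},x_{60}')$, we put

$$\begin{aligned}f&=0,\qquad q=x_1^2+w^2+s^2,\qquad W_1=(x_{60}'')^2-1,\\ W_2&=P(\theta,\sigma,\mathbf y)+R(\sigma,\mathbf y,v)+(\sigma'')^2+|\theta''|^2+(w''-x_1)^2+\sum_{j=1}^{59}(x_j''-x_{j+1})^2-s''.\end{aligned}\tag{12}$$

**Theorem 5.1** For every $K\in\mathcal K$ and every $\varphi\in W^{2,1}[0,1]$ there exist Cauchy data (3) for which the problem (PC) with the data (12) satisfies Condition $H$ and has exactly one optimal arc $\tilde x$. This arc has the following properties:

(a) $\Sigma(\tilde x'')=K$;

(b) $\tilde x''$ is essentially discontinuous at every point of $K'$;

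(c) its coordinate $\tilde v$ equals $\varphi_K$, so that $\tilde v=\varphi$ on $K$ and $\tilde v''=\varphi''$ a.e. on $K$.

*Proof.* Apply Theorem 4.1 with $\pi_I=\varphi_K|_I$, and let $\theta(0)$ be the resulting parameter. Put

$$\sigma'(0)=1,\qquad v(0)=\varphi(0),\qquad v'(0)=\varphi'(0),\qquad w(0)=-\bar m,$$

and let all other Cauchy data be zero.

Condition $H$(1) is clear. Condition $H$(2) holds because $\partial W_2/\partial s''=-1$, while $W_1$ does not contain $s''$ and has nonzero gradient where it vanishes. For $H$(3), take $s''=1$ and all other accelerations zero. Then $x_1\equiv0$, so $P=R=0$ and $W_1=W_2=-1$.

The cost is nonnegative. Suppose that a feasible arc has cost zero. From $W_2\le0$ we have $s''\ge0$, while

$$0=s(1)=\int_0^1(1-t)s''(t)\,dt.$$

Hence $s\equiv0$, and each nonnegative term of $W_2$ vanishes a.e. It follows that $\sigma=t$, that $\theta$ is constant, and that $y=x_1$ satisfies $y^{(120)}=x_{60}''$ and $w''=y$. By continuity, $P$ and $R$ vanish along the arc for all $t$. Also $y(1)=0$.

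By Theorem 4.1, $x_{60}''=\sum_Ic_Iu_I$, and $W_1\le0$ gives $|c_I|\le1$. Furthermore,

$$0=w(1)=-\bar m+\sum_Ic_Im_I=\sum_I(c_I-1)m_I.$$

Since every $m_I$ is positive, all $c_I$ equal $1$. Theorem 4.1(2) now gives $v=\varphi_K$ on every gap. The union of the gaps is dense, so $v=\varphi_K$ on $[0,1]$. Thus at most one feasible arc has cost zero.

Conversely, the functions just found form a feasible arc of cost zero, by Theorem 4.1 and Lemma 5.2. It is therefore the unique optimal arc. All its coordinates are analytic in the gaps, and $\tilde x_{60}''=\tilde u$. Lemmas 5.1 and 5.2 give (a)–(c). □

**Remark 5.1** Since $q\ge0=q(\tilde x(1))$, the arc $\tilde x$ satisfies the conditions of [12, Theorem 5.3] with zero adjoint functions and zero multipliers. Thus smoothness of the adjoint functions in those conditions does not exclude the behaviour (a)–(c).

The next result applies, in particular, to the step function formed by the second differences of any discrete approximation.

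**Corollary 5.1** Let $\varepsilon_N>0$ and $\varepsilon_N\to0$. There exist Cauchy data for the problem (12) such that the optimal arc is unique, its acceleration is bounded, and for all sufficiently large $N$

$$\int_0^1|\tilde v''(t)-h(t)|\,dt\ge\varepsilon_N$$

whenever $h$ is piecewise polynomial of degree at most $N$ on a partition of $[0,1]$ into at most $N$ intervals.

*Proof.* Take $K\in\mathcal K$ with $|K|=\frac12$. The continuous nondecreasing function $\rho(t)=|K\cap[0,t]|$ carries Lebesgue measure on $K$ to Lebesgue measure on $[0,\frac12]$. Choose $\frac12=\rho_1>\rho_2>\cdots$ with $\rho_j\to0$ and $\rho_j\ge4\varepsilon_j$ for large $j$.

Divide $(\rho_{j+1},\rho_j)$ into $2j(j+1)$ equal open cells. Let $\Theta$ equal $1$ on the left half and $-1$ on the right half of each cell, and zero elsewhere. Apply Theorem 5.1 with $\varphi''=\Theta\circ\rho$. The optimal acceleration is bounded by Lemma 5.2.

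For $h$ as in the statement, fewer than $N(N+1)$ points split $[0,1]$ into intervals on each of which $h\ge0$ or $h\le0$. For each $j\ge N$, at least half of the cells in $(\rho_{j+1},\rho_j)$ contain no image of these points under $\rho$. On the preimage of such a cell, $h$ does not change sign. Hence $|\tilde v''-h|\ge1$ on a part of $K$ whose measure is half the length of the cell. Summing over these cells, we find that the integral is at least $\rho_N/4$. □

We turn to the problem (PT). For $X=(\sigma,\theta,\mathbf y,w,s)\in\mathbb R^{153}$, where $\mathbf y=(y_0,\dots,y_{119})$, consider the system

$$\begin{gathered}\sigma'=1,\qquad\theta'=0,\qquad y_j'=y_{j+1}\ \ (j=0,\dots,118),\qquad y_{119}'=u,\\ w'=(1-\sigma)y_0,\qquad s'=P(\theta,\sigma,\mathbf y).\end{gathered}\tag{13}$$

It has the form (4), with $F_0$ polynomial and $F_1$ constant.

**Theorem 5.2** For every $K\in\mathcal K$ there exist points $X_0,X_1$ such that exactly one control with $|u|\le1$, on any time interval $[0,T]$, steers $X_0$ to $X_1$ in the system (13). In particular, it is the unique solution of (PT). This control is defined on $[0,1]$, its singular set is $K$, it is essentially discontinuous at every point of $K'$, and it is $C^\infty$ outside $K'$.

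*Proof.* Apply Theorem 4.1 with all $\pi_I=0$, and put

$$X_0=(0,\theta,0,0,0),\qquad X_1=(1,\theta,0,\bar m,0).$$

Let $u$ steer $X_0$ to $X_1$ in time $T$. The coordinate $\sigma$ gives $T=1$. Since $P\ge0$ and $s(1)=0$, the conditions (11) hold for $y=y_0$. Hence $u=\sum_Ic_Iu_I$ with $|c_I|\le1$. The equality $w(1)=\bar m$ reads $\sum_I(1-c_I)m_I=0$, and so $u=\tilde u$.

Conversely, $\tilde u$ steers $X_0$ to $X_1$ by Theorem 4.1. It remains to apply Lemma 5.1. □

**Corollary 5.2** For a set $S\subset(0,1)$ the following are equivalent:

(1) $S=\Sigma(u)\cap(0,1)$, where $u$ is the unique optimal control of some problem (PT) with analytic $F_0,F_1$ and minimal time $1$;

(2) $S$ is relatively closed and nowhere dense.

*Proof.* If (2) holds, apply Theorem 5.2 to $K=S\cup\{0,1\}$. If (1) holds, then $S$ is relatively closed by Definition 1.2. Adjoin time as a state variable and apply Theorem 1.1. The resulting control is also optimal, so it equals $u$. Hence $S$ is nowhere dense. □

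The phenomenon is not tied to the particular polynomial $P$. Recall that the endpoint of a horizontal curve issuing from the identity in the free Carnot group of rank two and step $M$ is identified with the collection of iterated integrals of order at most $M$ of its velocity $(v_0,v_1)$. A norm on $\mathbb R^2$ defines the length of such curves.

**Corollary 5.3** (1) Theorem 5.2 also holds for one bilinear system $Z'=(A+uB)Z$, where $A,B$ are strictly triangular integer matrices.

(2) There is an integer $M_0$ with the following property. Equip the free Carnot group of rank two and step $M\ge M_0$ with any norm on $\mathbb R^2$ that is not strictly convex. For every $K\in\mathcal K$, some point is joined to the identity by exactly one shortest curve. This curve has length one, and its velocity in the arclength parameter has singular set $K$ and is essentially discontinuous on $K'$.

*Proof.* We use Carleman linearization. Order the variables of (13) as $\sigma,\theta,y_{119},\dots,y_0,w,s$. Each right-hand side depends only on $u$ and on earlier variables. We can therefore assign positive integer weights so that differentiation along $F_0$ or $F_1$ strictly lowers the weighted degree of a polynomial.

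Let $M_0$ be the largest weight, and let $Z(X)$ list all monomials of weighted degree at most $M_0$, ordered by degree. Along (13) we have $Z'=(A+uB)Z$, with $A,B$ as stated, and every product of more than $M_0$ factors $A,B$ vanishes. Since $Z(X)$ contains all coordinates of $X$, assertion (1) follows.

For (2), choose a basis of $\mathbb R^2$ in which the unit ball lies in $\{v_0\le1\}$ and meets the line $v_0=1$ in $\{1\}\times[-1,1]$. The curve with velocity $(1,\tilde u)$ has length one. Take any curve with the same endpoints and length at most one, parametrized on $[0,1]$ with constant speed. Then $v_0\le1$ and $\int_0^1v_0\,dt=1$, so $v_0=1$ and $|v_1|\le1$ a.e.

The two curves have the same iterated integrals up to order $M_0$. The Picard series of the bilinear system terminates at this order. Hence $v_1$ steers $Z(X_0)$ to $Z(X_1)$, and $v_1=\tilde u$ by (1). □

Replacing the bound on the control by a strictly convex cost does not restore analyticity.

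**Corollary 5.4** Let $K,X_0,X_1$ be as in the proof of Theorem 5.2. Among all $u\in L^2[0,1]$ steering $X_0$ to $X_1$ in (13), exactly one minimizes $\int_0^1u^2dt$, and its singular set is $K$.

*Proof.* Put $e_I=\int_0^1u_I^2dt$. By Theorem 4.1, we must minimize $\sum_Ic_I^2e_I$ subject to $\sum_Ic_Im_I=\bar m$. Since

$$m_I=\int_I\frac{(1-t)^{121}}{121!}\,u_I(t)\,dt,$$

we have $m_I^2\le|I|e_I$, and so $\sum_Im_I^2/e_I\le1$. By the Cauchy–Schwarz inequality, the minimum is attained only when $c_I$ is the appropriate common positive multiple of $m_I/e_I$. All these coefficients are nonzero, and Lemma 5.1 applies. □

**Example 5.1** Let $K$ be the middle thirds Cantor set and let $\varphi''$ be the Cantor staircase. Then $\varphi$ is quadratic on every gap, so $\varphi_K=\varphi$. By Theorem 5.1, the Cantor staircase is a component of the optimal acceleration in the polynomial problem (12).

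Next, let $0<\varepsilon<1$. Cover the rational points of $(0,1)$ by open subintervals of $(0,1)$ of total length less than $\varepsilon$, and let $K$ be the complement of their union in $[0,1]$. Then $K\in\mathcal K$ and $|K'|=|K|>1-\varepsilon$. By Theorem 5.2, two points of the system (13) are joined by a single control, and this control is discontinuous on a set of measure greater than $1-\varepsilon$. No modification on a null set makes it Riemann integrable.

## 6. Conclusion

For one Bolza problem with two regular polynomial second order inequalities, every closed nowhere dense set containing the endpoints is the singular set of a unique optimal arc. On that set, one coordinate of the arc can be any function of class $W^{2,1}$. Polynomial data therefore guarantee neither analytic pieces of full total length nor any rate of approximation of the acceleration on grids. For analytic control-affine systems with scalar input, relative closedness and nowhere density are the only restrictions on the interior singular set of a unique time-optimal control.

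The polynomials are obtained by a general position argument, and no attempt was made to lower their degrees or the dimensions. The construction does not decide the corresponding questions for jointly convex constraints, for bang-bang controls, for systems of small dimension, or for sub-Riemannian minimizers.
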